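\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\uno}{\mathbf 1}
\newcommand{\fro}{\mathrm{F}}
\renewcommand{\t}{\mathrm{T}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\numberwithin{equation}{section}

\begin{document}

\title[Limits of convex criteria for dominant eigenpairs]
{Limits of convex criteria for dominant eigenpairs and planted communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fasino and Tudisco proved that a symmetric matrix forming a small Frobenius angle with a rank-one matrix $xx^\t$ has a simple dominant eigenvalue, with an eigenvector close to $x$. Their hypothesis, like entrywise nonnegativity, defines a convex cone. We study how far it can be relaxed without losing convexity. The largest solid angle of a convex cone of real symmetric $n\times n$ matrices with a simple largest eigenvalue is $e^{-n+o(n)}$, and allowing multiplicity $o(n)$ does not change this rate. If a leading eigenvector must have fewer than $k$ negative entries, where $1\le k\le n/2$, then the largest solid angle is $(k/n)^{n/2}$ up to a factor $e^{O(n)}$. Finally, we consider the stochastic block model with two equal communities, fixed mean edge probability and fixed signal strength $\theta$, scaled so that the spectral threshold is $\theta=1$. The supremum of the squared cosines between the leading modularity eigenvector and the planted vector that a convex criterion can guarantee with high probability is $0$ if $\theta<2$, and $\frac12+\frac12\sqrt{1-4/\theta^2}$ if $\theta>2$.
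\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Dominant eigenpairs, Perron--Frobenius property, convex cones, solid angle, community detection.
\textit{MSC:} 15A18, 15B48, 52A40, 60B20.

\section{Introduction}

Our starting point is a result of Fasino and Tudisco \cite[Thm.\ 2.1]{FT}, which we quote in its strict form.

\begin{theorem}\label{thm:FT}
Let $x$ be a unit vector, let $\frac12\le\xi<1$ and let $c=\sqrt{\xi^2+(1-\xi)^2}$. If $A$ is a real symmetric $n\times n$ matrix with
\begin{equation}\label{eq:FT}
   x^\t Ax>c\,\|A\|_\fro ,
\end{equation}
then the largest eigenvalue of $A$ is simple and dominant, and its eigenvector $v_1$ satisfies $\cos(v_1,x)^2>\xi$.
\end{theorem}

Let $\uno$ be the all-ones vector. For $x=\uno/\sqrt n$ and $\xi=1-k/n$, the theorem gives an eigenvector with fewer than $k$ negative entries. The case $k=1$ is due to Tarazaga, Raydan and Hurman \cite{TRH}, and belongs to the study of Perron--Frobenius properties of matrices with negative entries, see also \cite{ES,JT}. In \cite{FT} a further choice of $x$ yields a guarantee for spectral community detection.

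Examples in \cite{FT} show that the constant $c$ cannot be lowered. An improvement must therefore change the shape of the hypothesis. Condition \eqref{eq:FT} has a useful feature in common with entrywise nonnegativity, and with any bound on a norm of $A-xx^\t$: it is convex. Once verified for some matrices, it holds for all their averages. We call a convex set of matrices having a given spectral property a \emph{convex criterion} for that property, and we ask how large such a set can be.

A natural measure of the size of a cone is its solid angle, the fraction of the Frobenius unit sphere that it occupies. Put $s=\sqrt{1-c^2}$. The cone \eqref{eq:FT} has solid angle at most $s^{n(n+1)/2-1}$, and the nonnegative matrices have solid angle $2^{-n(n+1)/2}$. In contrast, almost every symmetric matrix has simple eigenvalues, and those with a positive dominant eigenvalue and a nonnegative associated eigenvector have solid angle $2^{-n}$. The aim of this paper is to locate the best convex criteria between these extremes.

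The cones that attain our bounds come from a classical source. They consist of matrices that are cross-positive on a circular cone, in the sense of Schneider and Vidyasagar \cite{SV}, see also \cite{SW}. Our main contribution is to prove that no convex set does substantially better. The closest earlier result known to us is due to Friedland and Loewy \cite{FL}, who found the dimension that forces a \emph{subspace} of symmetric matrices to contain a nonzero matrix with an $r$-fold largest eigenvalue. Topological obstructions to simple eigenvalues in subspaces appear also in \cite{Lax}. We know of no earlier bounds of this kind for the solid angle of a convex cone.

After some preliminaries, we take up the three parts of \cite{FT} in turn. Section \ref{sec:dominant} identifies the largest convex criterion with the same symmetries and conclusion as Theorem \ref{thm:FT}. It then shows, with no symmetry assumption, that the optimal solid angle for a simple largest eigenvalue is $e^{-n+o(n)}$. Section \ref{sec:signature} shows that the optimal solid angle for fewer than $k\le n/2$ negative entries is $(k/n)^{n/2}$, up to a factor $e^{O(n)}$. Section \ref{sec:sbm} deals with two equal planted communities in a graph of fixed edge density. There, convex criteria need exactly twice the signal that the spectral method needs, and we find the best angle that they can guarantee.

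\subsection{Solid angles and Gaussian matrices}

Throughout, $n\ge2$ and we work in the space of real symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle=\Tr(AB)$. We write $\|A\|$ for the spectral norm and $|v|$ for the Euclidean norm of a vector. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. An eigenvector of $\lambda_1$ is \emph{leading}, and $\lambda_1$ is \emph{simple and dominant} if $\lambda_1>|\lambda_i|$ for all $i\ge2$. The letter $C$ denotes positive absolute constants that may change from line to line.

Let $G$ be the random symmetric matrix with density proportional to $\exp(-n\|A\|_\fro^2/4)$, and put
$$
   \omega(K)=\Pr(G\in K).
$$
If $K$ is a cone, then $\omega(K)$ is its solid angle. For a subspace $\cE$, we denote by $\omega_\cE$ the law of the orthogonal projection of $G$ onto $\cE$. We have $\E\langle H,G\rangle\langle H',G\rangle=\frac2n\langle H,H'\rangle$. As $n\to\infty$, the spectrum of $G$ follows the semicircle law on $[-2,2]$ and $\|G\|\to2$ in probability \cite{AGZ}.

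Given a unit vector $x$, the decomposition $\R^n=\R x\oplus x^\perp$ splits a matrix into blocks,
\begin{equation}\label{eq:blocks}
   A=\begin{pmatrix} a & b^\t\\ b & B\end{pmatrix}.
\end{equation}
The blocks of $G$ are independent, with $a\sim N(0,2/n)$ and $b\sim N(0,I/n)$. We use the following standard facts, see \cite{AT,BLM,LT}.

\begin{itemize}
\item[(G1)] If $f$ is $1$-Lipschitz in the Frobenius norm and $t>0$, then $\Pr(f(G)\ge\E f(G)+t)\le e^{-nt^2/4}$.

\item[(G2)] Let $X,Y$ be continuous Gaussian processes on a compact metric space, with equal means. If $\Var(X_i-X_j)\le\Var(Y_i-Y_j)$ for all $i,j$, then $\E\max X\le\E\max Y$ (Sudakov--Fernique). If they are centered, have equal variances, and $\E X_iX_j\le\E Y_iY_j$ for all $i,j$, then $\Pr(\min X\ge0)\le\Pr(\min Y\ge0)$ (Slepian).

\item[(G3)] The Gaussian measure of the parallel sections of a convex set is a log-concave function (Pr\'ekopa). Hence, if $L=-L\subseteq\cE$ is convex and $\cE'\subseteq\cE$ is a subspace, then $\omega_{\cE'}(L\cap\cE')\ge\omega_\cE(L)$. For two such sets, $\omega_\cE(L\cap L')\ge\omega_\cE(L)\,\omega_\cE(L')$ (Royen \cite{Royen}).

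\item[(G4)] Let $g\sim N(0,I/n)$ in $\R^d$. A bounded set $T\subset\R^d$ with $w=\E\sup_{b\in T}g^\t b$ can be covered by at most $\exp(Cnw^2/t^2)$ balls of radius $t$ (Sudakov). Moreover, the formula for the volume of a ball gives
$$
   \frac{e^{-nt^2/2}}{C\sqrt d}\Big(\frac{ent^2}{d}\Big)^{d/2}
   \le\Pr(|g|\le t)\le\Big(\frac{ent^2}{d}\Big)^{d/2}.
$$
\end{itemize}

\section{Convex criteria for a dominant eigenpair}\label{sec:dominant}

We first enlarge the cone \eqref{eq:FT} as far as its symmetries allow. With $x,\xi,c,s$ as above and the blocks \eqref{eq:blocks}, put
$$
   \kappa=\frac{2\xi-1}{2\sqrt{\xi(1-\xi)}} ,
$$
and let $\cC(x,\xi)$ be the open convex cone of all $A$ such that
\begin{equation}\label{eq:cone}
   a>u^\t Bu+2\kappa\, b^\t u\quad\text{and}\quad a>-u^\t Bu
   \qquad\text{for all unit }u\perp x .
\end{equation}
The first inequality is strict cross-positivity \cite{SV,SW} on the circular cone $\{v: x^\t v\ge\sqrt\xi\,|v|\}$. For $\xi=\frac12$, the two conditions together say that $a>\|B\|$.

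\begin{theorem}\label{thm:cone}
Let $x$ be a unit vector and $\frac12\le\xi<1$. Then:
\begin{enumerate}
\item every matrix in $\cC(x,\xi)$ satisfies the conclusion of Theorem \ref{thm:FT};
\item $\cC(x,\xi)$ contains every convex criterion for that conclusion which is invariant under conjugation by the orthogonal matrices fixing $x$, and in particular the cone \eqref{eq:FT};
\item $\omega(\cC(x,\xi))\ge(s/c)^{n-1}e^{-n-C\sqrt n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A_u=\big(\begin{smallmatrix}a&\beta\\ \beta&d\end{smallmatrix}\big)$ be the compression of $A$ to the plane spanned by $x$ and a unit vector $u\perp x$. If $A_u$ is not scalar, its leading eigenvector $v$ satisfies
\begin{equation}\label{eq:2x2}
   2\cos(v,x)^2-1=\frac{a-d}{\sqrt{(a-d)^2+4\beta^2}} .
\end{equation}
Since $2\xi-1=\kappa/\sqrt{1+\kappa^2}$, the matrix $A_u$ satisfies the conclusion of Theorem \ref{thm:FT} exactly when $a-d>2\kappa|\beta|$ and $a+d>0$. Thus $A\in\cC(x,\xi)$ if and only if every $A_u$ satisfies that conclusion.

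Let $A\in\cC(x,\xi)$. Any leading eigenvector $v$ lies in a plane through $x$ and is leading for the compression to that plane. Hence $\cos(v,x)^2>\xi$. No leading eigenvector is orthogonal to $x$, so $\lambda_1(A)$ is simple. The compression to a plane containing $x$ and an eigenvector of $\lambda_n(A)$ has positive trace, so $\lambda_1(A)>-\lambda_n(A)$. This proves the first claim.

Let $A$ belong to an invariant convex criterion, and let $U$ equal $I$ on the plane of $x,u$ and $-I$ on its orthogonal complement. The matrix $(A+UAU)/2$ belongs to the criterion and is block diagonal, with one block equal to $A_u$. Its largest eigenvalue is simple and its leading eigenvector is not orthogonal to $x$, so this eigenpair belongs to $A_u$. Hence $A_u$ satisfies the conclusion, and the second claim follows.

For the last claim let $\tau=s/c\le1$, so that $2\kappa^2\tau^2=1-\tau^2$, and let $t=2\sqrt{1+\kappa^2\tau^2}$. Consider the blocks of $G$ and fix $b$ with $|b|\le\tau$. For unit vectors $u,u'\perp x$,
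$$
   \Var(u^\t Bu-u'^\t Bu')=\tfrac4n\big(1-(u^\t u')^2\big)\le\tfrac4n|u-u'|^2 .
$$
By (G2), with $g\sim N(0,I/n)$ in $x^\perp$,
$$
   \E\max_u\,(u^\t Bu+2\kappa b^\t u)\le2\,\E|g+\kappa b|\le t .
$$
In the same way $\E\max_u(-u^\t Bu)\le2\le t$. By (G1), both maxima are at most $t+3/\sqrt n$ with probability at least $\frac12$. Using (G4) we obtain
\begin{align*}
   \omega(\cC(x,\xi))&\ge\tfrac12\,\Pr(|b|\le\tau)\,\Pr(a>t+3/\sqrt n)\\
   &\ge\tau^{n-1}\exp\big(n(1-\tau^2)/2-nt^2/4-C\sqrt n\big).
\end{align*}
It remains to note that $t^2/4=1+(1-\tau^2)/2$.
\end{proof}

In particular, $\cC(x,\frac12)$ has solid angle at least $e^{-n-C\sqrt n}$. We now show that this rate cannot be improved, even if we give up symmetry, dominance and all information on the eigenvector. The first step is to surround a convex criterion by a rich family of half-spaces.

\begin{lemma}\label{lem:separation}
Let $2\le r<n$, and let $K$ be a nonempty compact convex set with $\lambda_1(A)>\lambda_r(A)$ for all $A\in K$. There is a compact set $\cH$ of symmetric matrices such that:
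\begin{enumerate}
\item $\langle H,A\rangle>0$ for all $H\in\cH$ and $A\in K$;
\item the positive and negative parts $Q,R$ of each $H=Q-R\in\cH$ have trace one;
\item every $r$-dimensional subspace $\Pi\subset\R^n$ contains the range of $R$ for some $H\in\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an $r$-dimensional subspace $E$, the closed convex cone
$$
   \{\lambda I-P:\ \lambda\in\R,\ P\succeq0,\ PE=\{0\}\}
$$
is disjoint from $K$. Strict separation gives a matrix $H$ with
\begin{equation}\label{eq:sep}
   \Tr H=0,\qquad y^\t Hy\ge0\ \ (y\perp E),\qquad\langle H,A\rangle>0\ \ (A\in K).
\end{equation}
For fixed $E$ these conditions are convex in $H$. If $H$ satisfies them for $E$, then $UHU^\t$ satisfies them for $UE$ whenever $U$ is orthogonal and close to $I$, because $K$ is compact. So $H$ can be chosen continuously near each $E$. A partition of unity gives a continuous choice $E\mapsto H_E=Q_E-R_E$ on the whole Grassmannian. As $H_E$ is nonzero and traceless, we can normalize it so that $\Tr Q_E=\Tr R_E=1$. Let $\cH$ be the image of this map. The first two claims hold.

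Fix $\Pi$, and let $\pi$ be the orthogonal projection onto $\Pi^\perp$. Consider the vector bundle over the Grassmannian whose fiber at $E$ is $\operatorname{Hom}(E,\Pi^\perp)$. Its rank $r(n-r)$ equals the dimension of the base. The section $E\mapsto\pi|_E$ vanishes only at $E=\Pi$. This zero is transversal, because the section is the identity in the chart that represents $E$ as the graph of a map $\Pi\to\Pi^\perp$. The Euler number of the bundle modulo $2$ is therefore nonzero, and every continuous section has a zero \cite[Ch.\ 5]{Hirsch}.

Applying this to the section $E\mapsto\pi R_E|_E$, we find $E$ with $R_EE\subseteq\Pi$. Finally, $R_EE$ is the whole range of $R_E$. Otherwise some $y\ne0$ in that range is orthogonal to $R_EE$. Then $R_Ey\perp E$ and $(R_Ey)^\t H_E(R_Ey)=-y^\t R_E^3y<0$, contrary to \eqref{eq:sep}.
\end{proof}

\begin{theorem}\label{thm:simple}
Let $2\le r<n$, and let $K$ be a convex set with $\lambda_1(A)>\lambda_r(A)$ for all $A\in K$. If $\zeta\sim N(0,2/n)$ is independent of $G$, then
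$$
   \omega(K)\le\Pr\big(\lambda_r(G)\le\max\{\zeta,0\}\big).
$$
\end{theorem}

\begin{proof}
By approximation from inside we may assume that $K$ is compact and nonempty. For $H=Q-R$ in the set $\cH$ of Lemma \ref{lem:separation}, define
$$
   X_H=\langle H,G\rangle,\qquad Y_H=\|Q\|_\fro\,\zeta-\langle R,G\rangle .
$$
Positive semidefinite matrices have nonnegative inner products, so
\begin{align*}
   \tfrac n2\,\E X_HX_{H'}&=\langle Q,Q'\rangle+\langle R,R'\rangle-\langle Q,R'\rangle-\langle R,Q'\rangle\\
   &\le\|Q\|_\fro\|Q'\|_\fro+\langle R,R'\rangle=\tfrac n2\,\E Y_HY_{H'} .
\end{align*}
Equality holds for $H=H'$, since $QR=0$. Slepian's inequality gives
$$
   \omega(K)\le\Pr(\min X\ge0)\le\Pr(\min Y\ge0).
$$
Suppose that $\min Y\ge0$. Let $\Pi$ be spanned by orthonormal eigenvectors of $\lambda_1(G),\dots,\lambda_r(G)$, and choose $H\in\cH$ for which $\Pi$ contains the range of $R$. Since $\Tr R=1$ and $\|Q\|_\fro\le\Tr Q=1$,
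\[
   \lambda_r(G)\le\langle R,G\rangle\le\|Q\|_\fro\,\zeta\le\max\{\zeta,0\}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:simple}
The supremum of the solid angles of the convex cones on which $\lambda_1$ is simple is $e^{-n+o(n)}$. Moreover, for every $\delta\in(0,1)$ there is $\alpha>0$ such that, for all large $n$, every convex set $K$ with $\omega(K)\ge e^{-(1-\delta)n}$ contains a matrix whose largest eigenvalue has multiplicity at least $\alpha n$.
\end{corollary}

\begin{proof}
In view of Theorem \ref{thm:cone}, it suffices to prove the second statement. Let
$$
   f(A)=\sum_i\min\{1,\max\{0,\lambda_i(A)-2+\delta\}\}.
$$
This function is $\sqrt n$-Lipschitz by the Hoffman--Wielandt inequality. By the semicircle law, $\E f(G)\ge2\alpha n$ for some $\alpha=\alpha(\delta)>0$ and all large $n$. Put $r=\lceil\alpha n\rceil$. If $\lambda_r(G)\le2-\delta$ then $f(G)\le\alpha n$, which by (G1) has probability at most $e^{-\alpha^2n^2/4}$. So if $\lambda_1>\lambda_r$ throughout $K$, Theorem \ref{thm:simple} gives, for large $n$,
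\[
   \omega(K)\le e^{-\alpha^2n^2/4}+e^{-n(2-\delta)^2/4}<e^{-(1-\delta)n}.\qedhere
\]
\end{proof}

Thus the multiplicity that a convex cone is forced to contain jumps from $1$ to a positive fraction of $n$ as its solid angle passes the rate $e^{-n}$.

\section{Convex criteria for the signature of a leading eigenvector}\label{sec:signature}

Fix $1\le k\le n/2$, and call a matrix \emph{$k$-admissible} if it has a leading eigenvector with fewer than $k$ negative entries. The leading eigenvector of $G$ is uniformly distributed, so these matrices have solid angle $2^{1-n}\sum_{j<k}\binom nj$.

In \cite{FT}, admissibility is obtained by confining the eigenvector to the region $\cos(v,\uno)^2\ge1-k/n$. That region is a fraction at most $(k/n)^{(n-1)/2}$ of the sphere, so for small $k$ this step discards almost all admissible matrices. We prove that every convex criterion suffers the same loss, up to a factor $e^{O(n)}$. We need three lemmas.

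\begin{lemma}\label{lem:orient}
Let $K$ be an open set of $k$-admissible matrices. Then $\lambda_1$ is simple on $K$, and there is a continuous choice of a unit leading eigenvector $v(A)$, $A\in K$, with fewer than $k$ nonpositive entries.
\end{lemma}

\begin{proof}
Let $y$ be any unit leading eigenvector of $A\in K$. For small $t>0$ and orthogonal $U$ near $I$, the matrix $U(A+tyy^\t)U^\t$ is in $K$ and its leading eigenspace is spanned by $Uy$. Hence no vector near $y$ has both $k$ positive and $k$ negative entries. It follows that $y$ or $-y$ has more than $n-k$ positive entries, for otherwise we could produce such a vector by perturbing the zero entries of $y$.

The two alternatives define disjoint open sets, exchanged by $y\mapsto-y$. So the unit sphere of the leading eigenspace is disconnected, and $\lambda_1(A)$ is simple. The first alternative selects $v(A)$. It is an open condition, so the selection is continuous.
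\end{proof}

The next lemma reduces the problem to centrally symmetric sets. One step of its proof is the rotation argument of Milman and Pajor \cite{MP}. Used once, that argument would lose a factor of two in the exponent, so we iterate it.

\begin{lemma}\label{lem:symm}
Let $K$ be a nonempty open convex set, let $Z=\E[G\mid G\in K]$, and let $L=(K-Z)\cap(Z-K)$. Then
$$
   \omega(K)\,e^{n\|Z\|_\fro^2/4}\le\prod_{j\ge1}\omega(2^{j/2}L)^{2^{-j}} .
$$
\end{lemma}

\begin{proof}
Let $D(X)\ge0$ be the relative entropy of the law of $X$ with respect to $\omega$. If $X$ takes values in a set $\Sigma$, then $D(X)\ge-\log\omega(\Sigma)$. Let $X_0+Z$ have the law of $G$ conditioned on $K$. Then $X_0$ is centered and
$$
   D(X_0)=-\log\omega(K)-n\|Z\|_\fro^2/4 .
$$
Given $X_{j-1}$ and an independent copy $X_{j-1}'$, put
$$
   X_j=(X_{j-1}+X_{j-1}')/\sqrt2,\qquad Y_j=(X_{j-1}-X_{j-1}')/\sqrt2 .
$$
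By induction, $X_j$ is centered and takes values in $2^{j/2}(K-Z)$. Given $X_j=S$, the matrix $Y_j$ takes values in
$$
   \Sigma(S)=\{Y:\ S+Y\text{ and }S-Y\text{ lie in }2^{j/2}(K-Z)\}.
$$
The function $\log\omega(\Sigma(S))$ is concave by (G3), and $\Sigma(0)=2^{j/2}L$. The rotation invariance of $\omega\otimes\omega$, the chain rule for relative entropy and Jensen's inequality give
$$
   2D(X_{j-1})\ge D(X_j)-\E\log\omega(\Sigma(X_j))\ge D(X_j)-\log\omega(2^{j/2}L).
$$
Multiply by $2^{-j}$ and sum over $j$. The entropies telescope, and the claim follows.
\end{proof}

In the symmetric case we combine two perturbations. The first moves the leading eigenvector, and the second steers part of that motion into a prescribed set of coordinates. Admissibility then limits the size of the first.

\begin{lemma}\label{lem:core}
Let $K$ be an open convex cone of $k$-admissible matrices, and let $Z+L\subseteq K$, where $L=-L$ is convex. Put $\eps=\sqrt{k/n}$ and $\Theta=1+\|Z\|_\fro$. Then $\omega(L)\le(C\Theta^{12}\eps)^n$.
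\end{lemma}

\begin{proof}
We may assume that $\omega(L)\ge\eps^n$ and that $\Theta^{12}\eps$ is smaller than a suitable absolute constant. In particular, $n\ge\eps^{-2}$ is large. Put
$$
   m=\lceil5\log(1/\eps)\rceil,\qquad r=1024\,\Theta^2+2m,\qquad\rho_0=100^6\,\Theta^{12}\eps .
$$
Our assumption ensures that $r\le\eps^{-1/2}\le n/2$ and $\rho_0\le1$.

\medskip
\emph{Step 1: a center with a spectral gap.}
Let $F_0$ be spanned by the eigenvectors of $Z$ whose eigenvalues have modulus at most $1/32$. Its codimension is at most $1024\,\Theta^2$. Take orthonormal $f_1,\dots,f_m\in F_0$. Let $\cE_0$ consist of the matrices $\sum_j(f_jy_j^\t+y_jf_j^\t)$, where the $y_j$ range over the vectors of $F_0$ orthogonal to $f_1,\dots,f_m$.

Under $\omega_{\cE_0}$, the $y_j$ are independent $N(0,I/n)$ vectors in dimension at least $n/2$. By (G4), the probability that all of them have norm at most $\frac14$ is at most $(e/8)^{mn/4}<\eps^n$. By (G3), $L\cap\cE_0$ therefore contains a matrix of norm greater than $\frac14$. After scaling and a possible change of sign, we get $W_0\in L\cap\cE_0$ with $\lambda_1(W_0)=\|W_0\|=\frac14$.

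Let $Z_1=2Z+W_0$ and $\lambda=\lambda_1(Z_1)$. Since $K$ is a convex cone, $Z_1+L\subseteq K$. A leading eigenvector of $W_0$ lies in $F_0$, so $\lambda\ge\frac14-\frac1{16}$. On $F_0\cap\ker W_0$, the Rayleigh quotient of $Z_1$ is at most $\frac1{16}$. Hence the span $F$ of the eigenvectors of $Z_1$ with eigenvalues at most $\frac1{16}$ has codimension at most $r$. The vector $x=v(Z_1)$ of Lemma \ref{lem:orient} is orthogonal to $F$, and the restriction $P$ of $\lambda I-Z_1$ to $F$ satisfies
\begin{equation}\label{eq:P}
   \tfrac18I\preceq P\preceq4\Theta I .
\end{equation}
Operators on $F$, including $P^{-1}$, are extended by zero on $F^\perp$.

\medskip
\emph{Step 2: two sets of perturbations.}
Let $\cE$ be the space of the matrices $[b,B]=bx^\t+xb^\t+B$, where $b\in F$ and $B$ is a symmetric operator on $F$. Define the centrally symmetric convex sets
\begin{gather*}
   L_1=\{[b,B]\in L:\ |b|\le3,\ \|B\|\le3\},\qquad L_2=\{B:\ [0,B]\in L_1\},\\
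   T=\{b:\ [b,B]\in L_1\text{ for some }B\},\qquad T_\rho=\{b\in T:\ |b|\le\rho\}.
\end{gather*}
Since $\Pr(\|G\|\le3)\ge\frac12$, (G3) gives $\omega_\cE(L_1)\ge\omega(L)/2$. Let $[g,G_F]$ have law $\omega_\cE$. Passing to a projection and to a central section of $L_1$, we obtain
\begin{equation}\label{eq:two}
   \Pr(g\in T)\ge\omega(L)/2,\qquad\Pr(G_F\in L_2)\ge\eps^n/2 .
\end{equation}

\medskip
\emph{Step 3: the effect of admissibility.}
Fix $\rho\in[\rho_0,3]$ and put
$$
   t=(\eps/\rho)^{1/6}\le\tfrac1{100},\qquad\ell=\lceil t^{-4}\rceil,\qquad q=\lfloor n/(2\ell k)\rfloor .
$$
Since $t^6\ge\eps/3$, we have
\begin{equation}\label{eq:q}
   q\ge\frac{t^4}{8\eps^2}\ge\frac1{24\,\eps t^2}\ge2r .
\end{equation}
At least $n/2$ indices $i$ satisfy $|x_i|\le\sqrt{2/n}$. Among them choose $q$ disjoint sets of size $\ell k$, and let $\chi_1,\dots,\chi_q$ be their characteristic vectors, normalized to unit length. We claim that
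\begin{equation}\label{eq:bilinear}
   |\chi_j^\t P^{-1}B_2P^{-1}b|\le Ct\rho\qquad(b\in T_\rho,\ B_2\in L_2,\ 1\le j\le q).
\end{equation}

Choose $B_1$ with $[b,B_1]\in L_1$. By changing the sign of $[b,B_1]$ and then that of $B_2$, we may assume that $\chi_j^\t P^{-1}b\le0$ and $\chi_j^\t P^{-1}B_2P^{-1}b=-\eta\le0$. The matrix
$$
   A=Z_1+t^2[b,B_1]+t[0,B_2]
$$
lies in $Z_1+L\subseteq K$. It leaves $\R x\oplus F$ invariant. On the orthogonal complement it agrees with $Z_1$, whose eigenvalues there are less than $\lambda$. Moreover $x^\t Ax=\lambda$, whereas the Rayleigh quotient of $A$ on $F$ is at most $\lambda-\frac1{16}$. So $A$ has a leading eigenvector $x+y$ with $y\in F$, and $\delta=\lambda_1(A)-\lambda\ge0$. The same argument shows that $x^\t v(\cdot)$ does not vanish on the segment from $Z_1$ to $A$. Therefore $x+y$ is a positive multiple of $v(A)$.

The eigenvalue equation reads
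$$
   \delta=t^2b^\t y,\qquad(P+\delta I-t^2B_1-tB_2)\,y=t^2b .
$$
It gives $|y|\le16t^2\rho$ and $\delta\le144t^4$. By \eqref{eq:P}, it then gives
$$
   \big|y-t^2P^{-1}b-t^3P^{-1}B_2P^{-1}b\big|\le Ct^4\rho .
$$
Thus $-\chi_j^\t y\ge t^3\eta-Ct^4\rho$. On the other hand, $x+y$ has fewer than $k$ nonpositive entries. So $-y_i\le\sqrt{2/n}$ on the support of $\chi_j$, with fewer than $k$ exceptions. Applying the Cauchy--Schwarz inequality to the exceptional entries, we get
$$
   -\chi_j^\t y\le\sqrt{2\ell k/n}+|y|/\sqrt\ell\le2\eps t^{-2}+16t^4\rho=18t^4\rho .
$$
The two estimates prove \eqref{eq:bilinear}.

\medskip
\emph{Step 4: the width of $T_\rho$.}
Let $w(\rho)=\E\sup_{b\in T_\rho}g^\t b$ and
$$
   f(B)=\sum_{j=1}^q\,\sup_{b\in T_\rho}\chi_j^\t P^{-1}BP^{-1}b .
$$
The $\chi_j$ are orthonormal, so $\|\sum_j\chi_jb_j^\t\|_\fro\le\rho\sqrt q$ whenever $b_1,\dots,b_q\in T_\rho$. Hence $f$ is $64\rho\sqrt q$-Lipschitz. By \eqref{eq:bilinear}, $f\le Cqt\rho$ on $L_2$. From (G1), \eqref{eq:two} and \eqref{eq:q} we deduce
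$$
   \E f(G_F)\le Cqt\rho+C\rho\sqrt{q\log(1/\eps)}\le Cqt\rho .
$$

For a lower bound, let $p_j=P^{-1}\chi_j$. The vector $G_Fp_j$ has covariance $(|p_j|^2I+p_jp_j^\t)/n$ on $F$. So $P^{-1}G_Fp_j$ is distributed as $|p_j|\,g/(4\Theta)$ plus an independent centered Gaussian vector. By Jensen's inequality, the $j$-th term of $f(G_F)$ has mean at least $|p_j|\,w(\rho)/(4\Theta)$. If $\pi$ is the orthogonal projection onto $F$, then
$$
   4\Theta\sum_j|p_j|\ge\sum_j|\pi\chi_j|\ge\sum_j|\pi\chi_j|^2\ge q-r\ge q/2 .
$$
Comparing the two bounds on $\E f(G_F)$, we find
\begin{equation}\label{eq:width}
   w(\rho)\le C\Theta^2t\rho\le C\rho\,(\rho_0/\rho)^{1/6}\qquad(\rho_0\le\rho\le3).
\end{equation}

\medskip
\emph{Step 5: covering $T$.}
Let $N(\rho)$ be the least number of balls of radius $\rho$ in $F$ that cover $T$. Then $N(3)=1$. If such a ball contains $b_0\in T$, its intersection with $T$ lies in $b_0+2T_\rho$. Covering $T_\rho$ by balls of radius $\rho/4$, we get from (G4) and \eqref{eq:width}
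$$
   N(\rho/2)\le N(\rho)\exp\big(Cn(\rho_0/\rho)^{1/3}\big)\qquad(\rho_0\le\rho\le3).
$$
Apply this to $\rho=3,\frac32,\frac34,\dots$ as long as $\rho\ge\rho_0$. The exponents form a geometric series, so $N(\rho_0)\le e^{Cn}$. Among balls of equal radius, the centered one has the largest Gaussian measure. Hence \eqref{eq:two} and (G4) yield
$$
   \omega(L)\le2\,\Pr(g\in T)\le C^n\rho_0^{\,n-r}\le(C\rho_0)^n\eps^{-r}.
$$
Since $r\log(1/\eps)\le\eps^{-2}\le n$, the proof is complete.
\end{proof}

\begin{theorem}\label{thm:signature}
For $1\le k\le n/2$, let $\Omega_{n,k}$ be the supremum of the solid angles of the convex cones of $k$-admissible matrices. Then
$$
   e^{-C\sqrt n}\Big(\frac{2k}{e^2n}\Big)^{n/2}\le\Omega_{n,k}\le\Big(\frac{Ck}{n}\Big)^{n/2}.
$$
The lower bound holds for the cone $\cC(\uno/\sqrt n,1-k/n)$, on which $\lambda_1$ is also simple and dominant.
\end{theorem}

\begin{proof}
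A vector $v$ with at most $n-k$ positive entries has $\cos(v,\uno)\le\sqrt{1-k/n}$, by the Cauchy--Schwarz inequality \cite[Lemma 3.1]{FT}. So the stated cone consists of $k$-admissible matrices. For $\xi=1-k/n$ we have $c^2\le\xi$, and hence $(s/c)^2\ge2k/n$. The lower bound follows from Theorem \ref{thm:cone}.

For the upper bound, we may replace a convex cone by its interior $K$ and assume that $K$ is nonempty. Let $Z$ and $L$ be as in Lemma \ref{lem:symm}. Since $2^{j/2}Z+2^{j/2}L\subseteq K$, Lemma \ref{lem:core} gives
$$
   \omega(2^{j/2}L)^{1/n}\le C\,2^{6j}(1+\|Z\|_\fro)^{12}\sqrt{k/n}.
$$
As $\sum_j2^{-j}=1$ and $\sum_jj2^{-j}=2$, Lemma \ref{lem:symm} yields
\[
   \omega(K)^{1/n}\le C\,(1+\|Z\|_\fro)^{12}e^{-\|Z\|_\fro^2/4}\sqrt{k/n}\le C\sqrt{k/n}.\qedhere
\]
\end{proof}

For $k=1$ this says that the best convex extension of the Perron--Frobenius theorem for symmetric matrices has solid angle $n^{-n/2}$, up to a factor $e^{O(n)}$. The matrices that satisfy its conclusion have solid angle $2^{-n}$, so at least $(n/C)^{n/2}$ convex criteria are needed to cover them. We have not determined the best constant in the upper bound.

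\section{Convex criteria in the stochastic block model}\label{sec:sbm}

A criterion may have a small solid angle and still contain the matrices that arise in an application. We therefore return to the model studied in \cite[Sec.\ 4]{FT}. Let $n$ be even, and let $z\in\{\pm1\}^n$ with $z^\t\uno=0$ describe two communities. The entries $A_{ij}$, $i\le j$, of the adjacency matrix are independent Bernoulli variables, with mean $p_{\rm in}$ if $z_i=z_j$ and $p_{\rm out}$ otherwise. Define
$$
   M=A-\frac{\uno^\t A\uno}{n^2}\uno\uno^\t,\qquad
   \gamma=\frac{p_{\rm in}-p_{\rm out}}{\sqrt{(p_{\rm in}+p_{\rm out})(2-p_{\rm in}-p_{\rm out})}} .
$$
For $\gamma>1/\sqrt2$, Theorem \ref{thm:FT} is applied in \cite{FT} to the modularity matrix $M$. It gives the asymptotic lower bound $\frac12+\frac12\sqrt{2\gamma^2-1}$ for $\cos(v_1,z)^2$.

The limit of convex criteria lies at the much smaller scale $\gamma\asymp n^{-1/2}$. Throughout this section we fix $p\in(0,1)$ and $\theta>0$, and set
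\begin{equation}\label{eq:scaling}
   p_{\rm in}=p+\theta\sqrt{p(1-p)/n},\qquad p_{\rm out}=p-\theta\sqrt{p(1-p)/n},
\end{equation}
so that $\gamma=\theta/\sqrt n$. In this normalization the spectral threshold is $\theta=1$, and above it $\cos(v_1,z)^2$ tends to $1-\theta^{-2}$, see \cite{BN,NN}. Implied constants below may depend on the fixed parameters.

Put $x=z/\sqrt n$, $\sigma=\sqrt{np(1-p)}$ and $W=(A-\E A)/\sigma$. The entries of $W$ on and above the diagonal are independent, centered and bounded by $1/\sigma$. Their variances are $1/n+O(n^{-3/2})$. A direct computation gives
\begin{equation}\label{eq:model}
   M/\sigma=\theta xx^\t+W+\Delta,\qquad
   \E\|\Delta\|^2=\E(\uno^\t W\uno/n)^2=O(1/n).
\end{equation}
The variances in each row of $W$ add up to $1-\theta^2/n$. Up to a scalar factor tending to $1$, $W$ is therefore a generalized Wigner matrix. By \cite[Thm.\ 2.15 and (2.33)]{BEKYY}, for each fixed $m\in(0,1)$ we have, in probability,
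\begin{equation}\label{eq:isotropic}
   \|W\|\to2,\qquad x^\t(tI-W)^{-1}x\to m,\quad\text{where }t=m+1/m .
\end{equation}

The next lemma will show that a convex set which is likely to contain $W$ must come close to certain matrices of rank two.

\begin{lemma}\label{lem:ranktwo}
Fix $m\in(0,1)$. For a unit vector $u\perp x$, let
$$
   N_u=2m\,uu^\t+\sqrt{1-m^2}\,(xu^\t+ux^\t).
$$
If $f$ is convex and $1$-Lipschitz in the spectral norm, then $\min_uf(N_u)\le\E f(W)+o(1)$, where the error term does not depend on $f$.
\end{lemma}

\begin{proof}
We first express $N_u$ approximately as a conditional mean of $G$. Let $b,B$ be the blocks of $G$ in \eqref{eq:blocks}, let $t=m+1/m$, and let $u$ be the unit vector in the direction of $(tI-B)^{-1}b$. Since $b$ and $B$ are independent and $\|B\|\to2$, the semicircle law gives, in probability,
$$
   b^\t(tI-B)^{-1}b\to m,\qquad b^\t(tI-B)^{-2}b\to\frac{m^2}{1-m^2} .
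$$
Hence $x^\t Gu\to\sqrt{1-m^2}$ and $u^\t Gu\to t-(1-m^2)/m=2m$. Both quantities are bounded by $\|G\|$, so they also converge in mean.

The law of $(G,u)$ is invariant under the orthogonal maps fixing $x$. So $u$ is uniform on the unit sphere of $x^\perp$, and $\E[G\mid u]$ is a combination of $xx^\t$, $uu^\t$, $xu^\t+ux^\t$ and $I$ with deterministic coefficients. The two limits above and the identities $\E\,x^\t Gx=\E\Tr G=0$ determine those coefficients up to $o(1)$, and we obtain
\begin{equation}\label{eq:condmean}
   \|\E[G\mid u]-N_u\|=o(1).
\end{equation}

We now pass from $G$ to $W$. Take a $1/n$-net of the unit sphere of $x^\perp$ with at most $(3n)^n$ points. For each $w$ in the net, let $H_w$ be a subgradient of $f$ at $N_w$. Its trace norm is at most $1$, and
$$
   f(Y)\ge c_w+\langle H_w,Y\rangle\quad\text{for all }Y,\qquad c_w=f(N_w)-\langle H_w,N_w\rangle .
$$
Let $h=n^{-7/8}$, $|H_w|=(H_w^2)^{1/2}$ and $S_w=\{i:|H_w|_{ii}>h\}$. The set $S_w$ has at most $n^{7/8}$ elements. For $i,j\notin S_w$ we have $(H_w)_{ij}^2\le|H_w|_{ii}|H_w|_{jj}\le h^2$. Let $Y^S$ denote $Y$ with the rows and columns in $S$ replaced by zeros. For each set $S$ occurring among the $S_w$, define
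$$
   f_S(Y)=\max_{w:\,S_w=S}\big(c_w+\langle H_w,Y^S\rangle\big).
$$
The lemma follows from the four inequalities
\begin{align}
   \E f(W)&\ge\max_S\E f_S(W)\label{eq:i}\\
   &\ge\max_S\E f_S(G)-o(1)\label{eq:ii}\\
   &\ge\E\max_Sf_S(G)-o(1)\label{eq:iii}\\
   &\ge\min_wf(N_w)-o(1).\label{eq:iv}
\end{align}

Inequality \eqref{eq:i} is Jensen's inequality, because $f_S(W)\le f(W^S)$ and $W^S=\E[W\mid W^S]$.

For \eqref{eq:ii} we use Lindeberg's method, as in \cite{Chatterjee}. Replace the maximum defining $f_S$ by $\beta^{-1}\log\sum_w\exp(\beta\,\cdot\,)$, with $\beta=n\log^2n$. This changes $f_S$ by at most $n\log(3n)/\beta=o(1)$. The second and third derivatives of the new function with respect to any one entry are $O(\beta h^2)$ and $O(\beta^2h^3)$. Summed over all entries, the absolute differences between the variances of $W$ and $G$ are $O(\sqrt n)$, and so are the third absolute moments. By Taylor's formula, exchanging the entries one at a time changes the mean by
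$$
   O\big(\sqrt n\,(\beta h^2+\beta^2h^3)\big)=O(n^{-1/8}\log^4n).
$$

Inequality \eqref{eq:iii} follows from (G1) and a union bound. Indeed, each $f_S$ is $1$-Lipschitz in the Frobenius norm, and there are at most $(n+1)^{n^{7/8}}=e^{o(n)}$ sets $S$.

For \eqref{eq:iv}, let $w=w(u)$ be a point of the net nearest to the random vector $u$. Conditioning on $u$ and using \eqref{eq:condmean}, we get
$$
   \E\max_Sf_S(G)\ge\E\big[c_w+\langle H_w,G^{S_w}\rangle\big]
   \ge\E f(N_w)-\E\|N_u^{S_w}-N_w\|-o(1).
$$
Here $\|N_u^{S_w}-N_w\|\le Cn^{7/16}(\max_i|u_i|+n^{-1/2})+C/n$. Since $\E\max_i|u_i|=O(\sqrt{\log n/n})$, the mean of this bound tends to zero.
\end{proof}

\begin{theorem}\label{thm:sbm}
Consider the model \eqref{eq:scaling} with fixed $p\in(0,1)$ and fixed $\theta>0$, $\theta\ne2$. Let
$$
   \xi_*=\begin{cases}0&\text{if }\theta<2,\\[2pt]
   \frac12+\frac12\sqrt{1-4/\theta^2}&\text{if }\theta>2.\end{cases}
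$$
\begin{enumerate}
\item If $\frac12\le\xi<\xi_*$, then $\Pr(M\in\cC(x,\xi))\to1$.
\item Let $\xi>\xi_*$ be fixed. For each $n$, let $K_n$ be a deterministic convex set, each member of which has a leading eigenvector $v$ with $\cos(v,z)^2\ge\xi$. Then $\Pr(M\in K_n)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a,b,B$ be the blocks of $W$ in \eqref{eq:blocks}. Fix $m\in(0,1)$ and let $t=m+1/m$. We have $a\to0$ in probability. By \eqref{eq:isotropic}, $tI-B$ is positive definite with probability tending to $1$, and the Schur complement formula gives $b^\t(tI-B)^{-1}b\to t-1/m=m$. Completing the square, we get for all unit $u\perp x$
$$
   u^\t Bu+2\kappa b^\t u\le t+\kappa^2b^\t(tI-B)^{-1}b\ \longrightarrow\ \frac1m+(1+\kappa^2)m .
$$
The infimum of the last expression over $m\in(0,1)$ is $2\sqrt{1+\kappa^2}=(\xi(1-\xi))^{-1/2}$. This is less than $\theta$ when $\frac12\le\xi<\xi_*$. Also $\|B\|\le\|W\|\to2<\theta$. So with probability tending to $1$, the matrix $\theta xx^\t+W$ satisfies \eqref{eq:cone} with a fixed positive margin. The first claim follows from \eqref{eq:model}.

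For the second claim, suppose that $\Pr(M\in K_n)\ge\delta>0$ along a subsequence, and define
$$
   f(Y)=\inf_{X\in K_n}\|\theta xx^\t+Y-X/\sigma\| .
$$
This function is convex and $1$-Lipschitz in the spectral norm. A convex $\Lambda$-Lipschitz function of independent variables in $[0,1]$ has variance at most $\Lambda^2$, by the convex Poincar\'e inequality \cite[Ch.\ 3]{BLM}. Hence $\Var f(W)=O(1/n)$. By \eqref{eq:model}, $f(W)\le n^{-1/4}$ with probability at least $\delta/2$ for large $n$ in the subsequence. Chebyshev's inequality then gives $\E f(W)\to0$.

Fix $m\in(0,1)$. By Lemma \ref{lem:ranktwo}, there are $X_n\in K_n$ and unit vectors $u_n\perp x$ such that
$$
   \|X_n/\sigma-(\theta xx^\t+N_{u_n})\|\to0 .
$$
The matrix in parentheses vanishes on the orthogonal complement of $x$ and $u_n$. On their span it equals
$$
   \begin{pmatrix}\theta&\sqrt{1-m^2}\\ \sqrt{1-m^2}&2m\end{pmatrix}.
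$$
Its largest eigenvalue is separated from the others by a positive gap that does not depend on $n$. So $\lambda_1(X_n)$ is simple for large $n$. By \eqref{eq:2x2}, its eigenvector $v_n$ satisfies
$$
   \xi\le\cos(v_n,z)^2\ \longrightarrow\ \frac12+\frac{\theta-2m}{2\sqrt{(\theta-2m)^2+4(1-m^2)}} .
$$
If $\theta>2$, the limit equals $\xi_*$ for $m=2/\theta$. If $\theta<2$, it tends to $0$ as $m\to1$. In both cases $\xi\le\xi_*$, a contradiction.
\end{proof}

Thus, at fixed edge density, a convex criterion lowers the threshold $\gamma^2=\frac12$ of \cite{FT} to $\gamma^2=4/n$. Asymptotically no convex criterion can go lower, even one designed with full knowledge of $z$, $p$ and $\theta$. For $1<\theta<2$ the leading eigenvector is correlated with the planted partition, but no convex criterion certifies this with high probability. For $\theta>2$ the best certified squared cosine $\xi_*$ stays strictly below the true value $1-\theta^{-2}$.

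\end{document}
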